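# Social Inhibition without Anonymity: Only $n^{1/2+o(1)}$ of $n$ Agents Can Be Guaranteed to Agree with a Task Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The GRAPE framework of Jang, Shin and Tsourdos finds a Nash stable allocation of agents to tasks when each agent prefers fewer co-workers (*social inhibition*) and ignores who they are (*anonymity*). Its authors proposed removing anonymity. This paper determines, up to a subpolynomial factor, how much stability then survives. Call an agent *satisfied* if it cannot gain by changing its task. For $n$ socially inhibited agents and $m$ tasks, let $\mu=\min\{m,\lfloor\sqrt n\rfloor\}$. We show that some partition always satisfies $n/(6\mu)$ agents, and we construct instances in which no partition satisfies more than $2^{O(\sqrt{\log\mu})}\,n/\mu$. With at least $\sqrt n$ tasks, the worst-case answer is therefore $n^{1/2+o(1)}$. The instances also have non-decreasing social utilities, the hypothesis behind GRAPE's 50% guarantee. If identities are worth only slightly more than one co-worker, there are already instances with $O(n^{4/5}\log n)$ satisfied agents at best. Finally, under social inhibition and non-decreasing social utilities, the agents stop moving if each switch must multiply utility by more than $n$. For $n\ge3$, no threshold below $n-1$ ensures this.

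**Index Terms**—Task allocation, Hedonic games, Congestion games, Nash stability, Lower bounds

## I. Introduction

A swarm that allocates its own tasks needs a rule for ending the decision process. In GRAPE [1], each agent moves to its most preferred task, given the choices of the others, and the process ends when nobody wants to move. Such a *Nash stable* partition exists under two assumptions. An agent never benefits from an additional co-worker, and it cares only about the number of its co-workers.

The second assumption fails when robots differ in size, equipment or radio channel, since one co-worker may then interfere more than another. The authors of [1] name its removal as a next step, and report that heterogeneous agents with social inhibition often converged in their experiments. Small examples show that exact stability can fail. They leave open whether a large swarm can always be brought close to agreement, with only a small fraction of its members wanting to move.

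In this paper, we show that it cannot. There are socially inhibited swarms of $n$ agents in which, *in every partition*, all but $n^{1/2+o(1)}$ agents want to move. No decision rule can avoid this, whatever its running time or communication. The exponent is optimal: with high probability, one round of GRAPE's decision rule in random order passes through a partition with $\Omega(\sqrt n)$ satisfied agents.

Section II reviews earlier work and lists the contributions. Section III defines the model and proves the guarantee. Section IV constructs the instances that nearly match it. Section V considers agents that switch only for a large gain, and Section VI concludes.

## II. Related Work

### A. Stability with and without Anonymity

Anonymous task allocation with social inhibition is a singleton congestion game with player-specific payoffs. Milchtaich [2] and Konishi, Le Breton and Weber [3] proved that such games have pure Nash equilibria. Darmann [4] obtained the corresponding result for group activity selection, on which [1] builds. The 50% guarantee of [1], for non-decreasing social utilities, is of the type that Vetta [5] proved for valid utility games.

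Milchtaich [2] also showed that equilibria may fail to exist when the players have different weights. Disjoint copies of a fixed counterexample force a constant fraction of the agents to be unsatisfied, but they allow another constant fraction to be satisfied. We know of no earlier result that determines how small the satisfied fraction can be under social inhibition.

Other relaxations of equilibrium have been studied. Babichenko, Papadimitriou and Rubinstein [6] exempt a fraction of the players from the conditions of an approximate mixed equilibrium. Ahunbay *et al.* [7] ask only that players avoid their worst responses. Drees *et al.* [8] study multiplicative approximate equilibria in bandwidth allocation games.

### B. Hat Guessing and Sperner Labelings

In any game with $q$ actions per player, a uniformly random profile satisfies at least a $1/q$ fraction of the players in expectation. The modular-sum strategy from hat guessing [9] shows that this is essentially optimal for arbitrary games. That strategy lets each payoff depend non-monotonically on all choices. Our agents must judge a task by its own members only, and may never like it more when it gains a member.

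The basic component of our construction comes from another area. Mirzakhani and Vondrák [10] found a Sperner labeling of the lattice points of a large simplex in which the $k$ points $x+e_1,\dots,x+e_k$ always receive at most four labels. Papaz and Jojić [11] reduced four to two. Lemma 1 below is a mirror image of this phenomenon, with removals in place of additions. It uses the partial-sum rule familiar from the cycle lemma [12], and we do not claim the idea of that lemma as new. The proof of Theorem 1 is an encoding argument in the spirit of Moser [13].

### C. Main Contributions

All results concern agents whose utilities may depend on the identities of their co-workers.

1. Under social inhibition, some partition satisfies at least $\max\{n/(m+1),\sqrt n/3\}$ agents (Theorem 1).
2. This is optimal for every $n$ and $m$ up to a factor $2^{O(\sqrt{\log\mu})}$, where $\mu=\min\{m,\lfloor\sqrt n\rfloor\}$. It remains so when social utilities are non-decreasing (Theorem 2).
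3. Suppose that utility is a constant, minus the number of co-workers, plus an identity-dependent bonus in $[0,\eta]$, and that $m$ divides $n$. For $\eta\le1$, a Nash stable partition exists. For every $\eta>1$, the satisfied fraction can be polynomially small in every partition (Theorem 3).
4. Under social inhibition and non-decreasing social utilities, the switching threshold needed to guarantee termination lies between $n-1$ and $n$, for $n\ge3$ (Theorem 4).

**Table I. Nomenclature**

| Symbol | Description |
|---|---|
| $\mathcal A$ | the agents $a_1,\dots,a_n$ |
| $t_1,\dots,t_m$ | the real tasks |
| $t_0$ | the void task |
| $\Pi=(S_0,\dots,S_m)$ | a partition, in which coalition $S_j$ executes $t_j$ |
| $u_i(t_j,C)$ | utility of $a_i$ for $t_j$ with the set $C$ of co-workers |
| $S-a$, $S+a$ | $S\setminus\{a\}$ and $S\cup\{a\}$ |
| $[M]$ | $\{1,\dots,M\}$ |
| $\sigma(n,m)$ | the number of agents that can always be satisfied |

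## III. GRAPE without Anonymity

### A. Problem Formulation

**Definition 1** (*Instance*). An instance consists of $n\ge1$ agents, $m\ge1$ real tasks, the void task, and real utilities $u_i(t_j,C)$ for $C\subseteq\mathcal A-a_i$. The utility of the void task is always zero. A *partition* $\Pi=(S_0,\dots,S_m)$ assigns each agent to one task, and $\Pi(i)$ is the index of the task of $a_i$.

**Definition 2** (*Satisfied agent*). Agent $a_i$ is *satisfied* in $\Pi$ if
$$
u_i(t_{\Pi(i)},S_{\Pi(i)}-a_i)\ \ge\ u_i(t_j,S_j-a_i)\qquad\text{for all } j\in\{0,\dots,m\}.
$$
A partition is *Nash stable* if every agent is satisfied.

### B. Social Inhibition

**Condition 1** (*Social inhibition*). For every agent $a_i$, every task $t_j$ and all $C\subseteq C'\subseteq\mathcal A-a_i$, we have $u_i(t_j,C)\ge u_i(t_j,C')$.

**Condition 2** (*Non-decreasing social utility*). For every task $t_j$, the social utility
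$$
V_j(S)=\sum_{a_i\in S}u_i(t_j,S-a_i)
$$
satisfies $V_j(S)\le V_j(S')$ whenever $S\subseteq S'$.

When utilities depend on $C$ only through $|C|$, Condition 1 is the SPAO condition of [1], and the two conditions together are the hypotheses of [1, Theorem 4].

**Problem 1.** Determine $\sigma(n,m)$, the largest integer $s$ such that every instance with $n$ agents and $m$ real tasks satisfying Condition 1 has a partition with at least $s$ satisfied agents.

With anonymity, the answer would be $n$.

### C. A Guaranteed Number of Satisfied Agents

**Definition 3** (*Sweep*). Fix an order of the agents, and start with all of them on the void task. Each agent in turn selects its best task given the current partition, breaking ties by the smallest index. No agent has a second turn. Let $\Pi_k$ be the partition after $k$ turns.

**Theorem 1** (*Guarantee*). *In every instance, some partition satisfies at least $n/(m+1)$ agents. If Condition 1 holds, then with probability at least $1-0.85^n$, a sweep in uniformly random order visits a partition that satisfies at least $\sqrt n/3$ agents.*

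*Proof.* Assign the agents independently and uniformly to the $m+1$ tasks. The values $u_i(t_j,S_j-a_i)$ do not depend on the assignment of $a_i$. Hence $a_i$ is satisfied with probability at least $1/(m+1)$, which proves the first claim.

For the second, let $s$ be the largest integer below $\sqrt n/3$. Call an order *poor* if each of $\Pi_1,\dots,\Pi_n$ has at most $s$ satisfied agents. The $k$th agent is satisfied in $\Pi_k$, so there is no poor order if $s=0$. Suppose that $s\ge1$.

We first count the poor orders with a given final partition. If $\Pi_k$ is known, the $k$th agent is one of its at most $s$ satisfied agents. Returning that agent to the void task gives $\Pi_{k-1}$. Thus each final partition arises from at most $s^n$ poor orders.

We next count the final partitions. The last agent to join a real task is satisfied in $\Pi_n$. Indeed, its co-workers have not changed since its turn, and by Condition 1 no other task has become more attractive. A poor order therefore uses at most $s$ real tasks.

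Call an agent an *opener* if it joins an empty real task. An opener selects its best real task among those still empty, with ties broken by index. By induction, the sequence of openers determines the set of real tasks used. There are at most $(n+1)^s$ such sequences of length at most $s$. Each allows at most $(s+1)^n$ final partitions.

Now use $n!\ge(n/e)^n$, $\ln(n+1)\le\sqrt n$ and $s(s+1)\le2s^2<2n/9$. The fraction of poor orders is at most
$$
\frac{(n+1)^s\,\bigl(s(s+1)\bigr)^n}{n!}\ \le\ e^{n/3}\Bigl(\frac{2e}{9}\Bigr)^n\ <\ 0.85^n. \qquad\blacksquare
$$

**Remark 1** (*Intermediate partitions*). The partition found in Theorem 1 may occur in the middle of the sweep. The theorem makes no claim about the last partition.

## IV. Instances with Few Satisfied Agents

An agent does not count itself among its co-workers. When coalitions have equal sizes, its own task therefore looks less crowded by one than every other task. We overcome this advantage with a bonus that depends on identities. The bonus needs three properties.

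- It rises by at most one when a co-worker is added, so that social inhibition is preserved.
- For every coalition of at most a prescribed size, a high bonus is offered to a fixed fraction of the possible agent types.
- For every coalition, few of its own members receive a high bonus.

The third property must hold even for coalitions chosen to violate it.

### A. A Selection Rule

Fix integers $M\ge2$ and $\rho\ge1$. We call $\rho$ the *quota*. For a vector $x\in\mathbb Z_{\ge0}^M$, put
$$
W_x(b)=\sum_{c=1}^{b}(x_c-\rho),\qquad b\in[M].
$$
Let $\beta(x)$ be the largest $b\in[M]$ that minimizes $W_x$. An index $b$ is *selected for $x$* if $b=\beta(x)$ and $x_b\le\rho$. We write $e_b$ for the $b$th unit vector.

**Lemma 1.** *For every $x\in\mathbb Z_{\ge0}^M$:*

*(a) If $\sum_b x_b\le M\rho$, then some index is selected for $x$.*

*(b) If $b$ is selected for $x+e_b$, then $b$ is selected for $x$.*

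*(c) At most two indices $b$ with $x_b\ge1$ are selected for their respective vectors $x-e_b$.*

*Proof.* (a) Let $b=\beta(x)$ and set $W_x(0)=0$. Since $W_x(b)\le W_x(M)\le0$, the inequality $W_x(b)\le W_x(b-1)$ holds even when $b=1$. It gives $x_b\le\rho$.

(b) Passing from $x+e_b$ to $x$ lowers $W$ by one at the positions $b,\dots,M$ and leaves the other positions unchanged. The last minimizer is therefore still $b$, and its coordinate is still at most $\rho$.

(c) If $b=\beta(x-e_b)$, then
$$
W_x(c)>W_x(b)\ \text{ for } c>b,\qquad W_x(b)\le W_x(c)+1\ \text{ for } c<b.
$$
Three such indices $b<b'<b''$ would give
$$
W_x(b)<W_x(b')<W_x(b'')\le W_x(b)+1,
$$
which is impossible for integers. $\blacksquare$

### B. The Bonus

Fix an integer $D\ge1$ and a positive multiple $K$ of $M^D$. Consider one task, and suppose that every agent has an *address* in $[M]^D$ for it. For a set $S$ of agents and a word $z$ of length less than $D$, let $x^z(S)$ be the vector whose $b$th coordinate counts the members of $S$ with an address beginning with $zb$.

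Let $a_i$ have address $b_1\cdots b_D$. We say that $a_i$ *passes level $d$ for $S$* if $b_d$ is selected for $x^{b_1\cdots b_{d-1}}(S)$ under the quota
$$
\rho_d=K/M^d.
$$
The *bonus* $h_i(S)\in\{0,\dots,D\}$ is the number of levels that $a_i$ passes for $S$. This definition applies whether or not $a_i\in S$.

**Lemma 2.** *For every assignment of addresses and every $S\subseteq\mathcal A$:*

*(a) $h_i(S+a)\le h_i(S)+1$ for all agents $a_i$ and $a$.*

*(b) If $|S|\le K$ and $d\in[D]$, there is a word $z$ of length $d$ such that $h_i(S)\ge d$ for every agent $a_i$ whose address begins with $z$.*

*(c) For every integer $r\ge1$, at most $2\cdot3^DKM^{-r}$ members $a_i\in S$ have $h_i(S-a_i)\ge r$.*

*Proof.* (a) Assume that $a\notin S$, and compare the addresses of $a$ and $a_i$. At a level $d$ through which the addresses agree, adding $a$ adds $e_{b_d}$ to the relevant vector. By Lemma 1(b), this cannot turn a failure into a pass. At levels after the first disagreement, the relevant vector does not change. Only the level of the first disagreement can supply a new pass.

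(b) Start with the empty word, and repeatedly append the selected index. Initially $|S|\le K=M\rho_1$, so Lemma 1(a) applies. After level $\ell<D$, at most $\rho_\ell=M\rho_{\ell+1}$ members of $S$ have the current word as a prefix, so the lemma applies again. An agent whose address begins with the resulting word passes levels $1,\dots,d$.

(c) There are no such members if $r>D$. Otherwise, fix a set $J\subseteq[D]$ of $r$ levels, and let $d=\max J$. We count the members $a_i\in S$ that pass all levels in $J$ for $S-a_i$.

Consider the first $d$ digits of the address of such a member. If $z$ is the word preceding its digit $b$ at some level, then
$$
x^z(S-a_i)=x^z(S)-e_b.
$$
For a level in $J$, Lemma 1(c) leaves at most two choices of $b$ for each $z$. At any other level there are at most $M$ choices. Hence at most $2^rM^{d-r}$ prefixes of length $d$ occur.

Passing level $d$ also means that at most $\rho_d$ *other* members of $S$ share the prefix. Each prefix thus accounts for at most $\rho_d+1\le2\rho_d$ members. The count for $J$ is at most $2^{r+1}KM^{-r}$. Summing over $J$ and using $\binom Dr2^r\le3^D$ proves the claim. $\blacksquare$

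### C. Addresses for Many Tasks

Each real task has its own assignment of addresses. A *prefix family* chooses, for each real task, either nothing or one word of length between $1$ and $D$. Its *weight* is the sum of $M^{-|z|}$ over the chosen words $z$. It *covers* an agent if, for some task, the chosen word is a prefix of that agent's address for that task.

**Lemma 3.** *Suppose that $n\le mK$, and put*
$$
\lambda=\ln(6mM^D),\qquad U=\max\{K,m\}.
$$
*The addresses can be chosen so that every prefix family of weight at least $\lambda$ leaves fewer than $U$ agents uncovered.*

*Proof.* Choose all addresses independently and uniformly. A fixed family of weight at least $\lambda$ misses each agent with probability at most $e^{-\lambda}$, independently of the other agents. Since $n\le mU$ and $U\ge m$, the probability that it misses at least $U$ agents is at most
$$
\binom nU e^{-\lambda U}\le\Bigl(\frac{en}{6mM^DU}\Bigr)^U\le\Bigl(\frac{e}{6M^D}\Bigr)^m.
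$$
There are at most $(1+M+\dots+M^D)^m\le(2M^D)^m$ prefix families. The probability that any of them violates the claim is at most $(e/3)^m<1$. $\blacksquare$

### D. The Instance

Fix addresses as in Lemma 3, and let $h_{ij}$ be the bonus of $a_i$ at task $t_j$. For the real tasks, define
$$
u_i(t_j,C)=B+\phi_{ij}(C),\qquad \phi_{ij}(C)=h_{ij}(C)-|C|,\qquad B=n(D+2). \tag{1}
$$
We call $\phi_{ij}$ the *score*. Like the bonus, it is defined for all subsets of $\mathcal A$.

**Proposition 1.** *Let $M\ge2$ and $D\ge1$ be integers, let $m\le M^{D+1}$, and let $K$ be a multiple of $M^D$ with $K\ge n/m+D$. The instance (1) satisfies Conditions 1 and 2. In every partition, all but at most*
$$
\max\{K,m\}+2\cdot3^DM^2(\lambda+1)K \tag{2}
$$
*agents can gain at least one by changing task, where $\lambda=\ln(6mM^D)$.*

*Proof.* By Lemma 2(a), the score is non-increasing under inclusion, which gives Condition 1. When an agent joins a coalition, each of the at most $n-1$ members loses at most $D+1$. The newcomer receives at least $B-n=n(D+1)$. This gives Condition 2. It also shows that an agent on the void task can always gain at least one.

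Fix a partition. Put $p_j=|S_j|$ for $j\in[m]$, and $p=\min_{j\in[m]}p_j$. Then
$$
p\le n/m\le K-D. \tag{3}
$$
For an integer $v$, define
$$
\Phi(v)=\sum_{j=1}^mM^{-(v+p_j)}.
$$
From now on, let $v$ be the least integer with $v\ge-p$ and $\Phi(v)<M(\lambda+1)$. Since $\Phi(v-1)=M\Phi(v)$, either $v=-p$ or $\Phi(v)\ge\lambda+1$. Put $d_j=v+p_j\ge0$.

*Step 1: all but fewer than $U$ agents have a real task $t_j$ with $\phi_{ij}(S_j-a_i)\ge v$.*

If $v=-p$, the task of a smallest coalition offers such a score to every agent. Suppose that $v>-p$, so that every $d_j\ge1$ and $\Phi(v)\ge\lambda+1$. The tasks with $d_j>D$ contribute at most $mM^{-(D+1)}\le1$ to $\Phi(v)$. For every other task, (3) gives
$$
p_j=d_j-v\le D+p-1\le K.
$$
For each of these tasks, apply Lemma 2(b) to $S_j$ to obtain a word of length $d_j$. These words form a prefix family of weight at least $\lambda$. By Lemma 3, it covers all but fewer than $U$ agents. If $a_i$ is covered through $t_j$, then
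$$
\phi_{ij}(S_j-a_i)\ge\phi_{ij}(S_j)\ge d_j-p_j=v.
$$

*Step 2: few agents have score at least $v$ at their own task.*

For $j\in[m]$, a member $a_i\in S_j$ has $\phi_{ij}(S_j-a_i)\ge v$ exactly when
$$
h_{ij}(S_j-a_i)\ge d_j-1.
$$
If $d_j\ge2$, Lemma 2(c) bounds the number of such members by $2\cdot3^DKM^{1-d_j}$. If $d_j\le1$, the same bound holds because $p_j\le p+1\le K$. Summing over the real tasks gives at most
$$
2\cdot3^DKM\,\Phi(v)<2\cdot3^DM^2(\lambda+1)K
$$
agents.

Now take an agent on a real task that is neither an exception in Step 1 nor counted in Step 2. Its current score is below $v$, while another task offers at least $v$. Scores are integers, so it can gain at least one. This proves (2). $\blacksquare$

**Theorem 2** (*Worst-case number of satisfied agents*). *For all $n,m\ge1$, with $\mu=\min\{m,\lfloor\sqrt n\rfloor\}$,*
$$
\frac{n}{6\mu}\ \le\ \sigma(n,m)\ \le\ 2^{O(\sqrt{\log\mu})}\,\frac n\mu .
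$$
*The upper bound holds even for instances that also satisfy Condition 2. In particular, $\sigma(n,m)=n^{1/2+o(1)}$ whenever $m\ge\sqrt n$.*

*Proof.* The lower bound follows from Theorem 1. If $\mu=m$, then $n/(m+1)\ge n/(2\mu)$. Otherwise $\mu=\lfloor\sqrt n\rfloor\ge\sqrt n/2$, so $\sqrt n/3\ge n/(6\mu)$.

The upper bound is trivial for $\mu=1$. For $\mu\ge2$, put
$$
D=\bigl\lceil\sqrt{\log_2\mu}\,\bigr\rceil,\qquad M=2^D.
$$
Then $\mu\le M^D\le2^{2D-1}\mu$. Let $K$ be the least multiple of $M^D$ that is at least $n/\mu+D$. Since $D\le\mu\le n/\mu$,
$$
\mu\le K\le\frac n\mu+D+2^{2D-1}\mu\le4^D\,\frac n\mu .
$$
Apply Proposition 1 with $\mu$ real tasks. Give the other $m-\mu$ real tasks utility zero for every agent and coalition. Both conditions still hold, and these tasks act as copies of the void task. Here
$$
\lambda+1\le1+\ln6+2D^2\ln2\le5D^2.
$$
Thus (2) is at most $11D^2\,48^D\,n/\mu$, as required. $\blacksquare$

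**Remark 2** (*The value of social inhibition*). For $m\le\sqrt n$, social inhibition improves the bound $n/(m+1)$, which is valid in every instance, by at most a factor $m^{o(1)}$. Its benefit appears when there are more tasks: it keeps the guarantee from falling below order $\sqrt n$.

**Remark 3** (*Large gains*). Fix $\alpha\ge1$, and replace every positive utility $u$ in the construction by $(\alpha+1)^u$. Condition 1 is preserved, and every gain of at least one becomes a gain by a factor greater than $\alpha$. Under Condition 1 alone, the upper bound therefore persists if an agent counts as satisfied whenever it is within a factor $\alpha$ of its best option. This transformation need not preserve Condition 2.

### E. Almost Anonymous Agents

We now measure the dependence on identities in units of one co-worker. Call an instance *$\eta$-almost anonymous* if its real tasks have utilities
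$$
u_i(t_j,C)=B-|C|+g_{ij}(C),\qquad 0\le g_{ij}(C)\le\eta,
$$
for a constant $B\ge n$.

**Theorem 3** (*Threshold for the effect of identities*).

*(a) If $\eta\le1$ and $m$ divides $n$, every $\eta$-almost anonymous instance has a Nash stable partition.*

*(b) Let $D\ge2$ be an integer and let $\eta>D-1$. For every integer $M\ge2$, there is an $\eta$-almost anonymous instance with $n=M^{2D+1}$ and $m=M^{D+1}$ that satisfies Conditions 1 and 2, and in which every partition has at most*
$$
5\cdot3^D\,n^{\frac{D+2}{2D+1}}\,\bigl(1+\ln(6n)\bigr)
$$
*satisfied agents.*

*Proof.* (a) Assign $n/m$ agents to each real task. Every agent then has utility at least $B-n/m+1>0$, and no other real task offers more than this.

(b) Apply Proposition 1 with $K=2M^D$. This is allowed because $n/m=M^D\ge D$. We have $\lambda=\ln(6n)$ and $\max\{K,m\}=M^{D+1}$. Since $M^{D+2}=n^{(D+2)/(2D+1)}$, the quantity (2) is at most the stated bound.

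It remains to reduce the range of the bonus. Put $\varepsilon=\min\{1,\eta-D+1\}$, and replace $h_{ij}$ by
$$
g_{ij}(C)=\begin{cases}0&\text{if }h_{ij}(C)=0,\\ h_{ij}(C)-1+\varepsilon&\text{otherwise.}\end{cases}
$$
This lies in $[0,\eta]$. It is an increasing function of $h_{ij}$ with steps of at most one, so it still rises by at most one when a co-worker is added. Conditions 1 and 2 follow as in Proposition 1. Each utility has been lowered by an amount in $[0,1-\varepsilon]$. Every move that gained at least one therefore still gains at least $\varepsilon>0$. $\blacksquare$

In part (b), $m$ divides $n$, so the two parts concern the same setting. Taking $D=2$ shows that any $\eta>1$ can reduce the number of satisfied agents from $n$ to $O(n^{4/5}\log n)$. As $D$ grows, the exponent tends to $1/2$.

## V. GRAPE with a Switching Threshold

A natural way to stop agents from moving forever is to let them switch only for a large gain. By Remark 3, Condition 1 alone does not make this work for any threshold. This section determines, to within one, the threshold needed when Condition 2 also holds.

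The two conditions imply that utilities are nonnegative. Indeed, for $a_i\notin C$,
$$
u_i(t_j,C)\ge V_j(C+a_i)-V_j(C)\ge0.
$$
For $\alpha\ge1$, an *$\alpha$-move* is a change of task by one agent after which its utility is more than $\alpha$ times its previous utility.

**Theorem 4** (*Switching threshold*).

*(a) Under Conditions 1 and 2, every sequence of $n$-moves is finite.*

*(b) For every $n\ge3$, there is an instance with $n-1$ identical real tasks that satisfies both conditions and has the following property. Let $1\le\alpha<n-1$, and start with all agents on the void task. If agents make $\alpha$-moves to their best tasks, one at a time and in any order, an $\alpha$-move is always available.*

*Proof.* (a) An infinite sequence would contain a cycle of partitions. Let $y>0$ be the largest utility that a mover receives immediately after its move in this cycle. Suppose that it is received by $a_k$ on joining $t_j$, and let $S$ be the resulting coalition. Every mover in the cycle has utility below $y/n$ just before it moves.

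Let $P$ be the set of agents that stay on $t_j$ throughout the cycle. Let $R$ be the set of agents that are on $t_j$ at some but not all times, and put $Q=P\cup R$. Then $P\subseteq S\subseteq Q$ and $a_k\in R$.

Each $a_i\in R$ leaves $t_j$ at some time, from a coalition contained in $Q$. Condition 1 gives $u_i(t_j,Q-a_i)<y/n$. Using Condition 1 for $P$ as well, and then nonnegativity, we obtain
$$
V_j(Q)<\sum_{a_i\in P}u_i(t_j,S-a_i)+\frac{|R|\,y}{n}\le\sum_{a_i\in P}u_i(t_j,S-a_i)+y\le V_j(S).
$$
This contradicts Condition 2.

(b) Index the agents modulo $n$. On every real task, let
$$
u_i(t_j,C)=\min\{d\ge1:\ a_{i+d}\in C+a_i\}.
$$
This is the cyclic distance from $a_i$ to the next member of its coalition, and it equals $n$ when $a_i$ is alone. Condition 1 holds. Every nonempty coalition on a real task has social utility $n$, so Condition 2 holds too.

An agent that is alone on a real task never moves. The first $n-1$ movers therefore occupy the $n-1$ empty tasks. The remaining agent then joins its predecessor, which is its unique best option.

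The partition now consists of one pair $\{a_i,a_{i+1}\}$ and $n-2$ agents working alone. Agent $a_{i+1}$ has utility $n-1$, and no occupied task offers more. Only $a_i$, whose utility is $1$, is unsatisfied. Its unique best move is to join $a_{i-1}$ and receive $n-1$. This is an $\alpha$-move, and it produces a partition of the same form. $\blacksquare$

## VI. Conclusion

This paper measured how much of GRAPE's stability guarantee survives without anonymity. With at least $\sqrt n$ tasks, social inhibition guarantees $n^{1/2+o(1)}$ satisfied agents in the worst case, and non-decreasing social utilities do not improve the exponent. A dependence on identities worth just over one co-worker can already leave almost every agent unsatisfied in every partition. Under both conditions, the switching threshold needed to guarantee termination is between $n-1$ and $n$.

The upper bounds on the number of satisfied agents are asymptotic, their constants are large, and the addresses are chosen by the probabilistic method. They do not conflict with the convergence observed in [1]. They show that a guarantee for most of a heterogeneous swarm requires assumptions beyond Conditions 1 and 2.

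Three questions remain. First, we do not know whether the factor $2^{O(\sqrt{\log\mu})}$ in Theorem 2 is necessary. Second, our construction says nothing about more restricted utilities, such as sums of pairwise interferences. Third, Theorem 4 concerns the decision process. It shows that under both conditions some partition admits no $n$-move, but it does not determine the least factor for which such a partition always exists.
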